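\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dupa}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Short proofs for bi-continuous semigroups]{Short proofs of the observability criterion and the duality theorem for bi-continuous semigroups}
\author{Claude}
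\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Kruse and Seifert on bi-continuous semigroups. The first derives a final state observability estimate from an uncertainty principle and a dissipation estimate of higher order in the frequency. We obtain it, with an explicit constant, by integrating one pointwise inequality once, without an iteration or a telescoping series. The second states that, on a sequentially complete C-sequential Saks space, cost-uniform approximate null-controllability by bounded continuous controls is equivalent to observability of the dual system. Here the control operator is bounded and, on bounded sets, continuous for the weaker topologies. Our proof rests on the Hahn--Banach theorem and a partition of unity, and it identifies the observation norm as an $L_1$-norm.
\end{abstract}
\maketitle

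\section{Introduction}

Consider a semigroup $(S_t)_{t\geq0}$ of bounded operators on a Banach space $X$, a bounded operator $C$ from $X$ to a Banach space $Y$, a time $T>0$ and an exponent $r\in[1,\infty]$. A \emph{final state observability estimate} is an inequality
\begin{equation}\label{eq:OBS}\tag{OBS}
\norm{S_Tx}_X\leq \Cobs\norm{CS_{(\cdot)}x}_{L_r(0,T)}\qquad(x\in X),
\end{equation}
where the norm on the right is that of the scalar function $t\mapsto\norm{CS_tx}_Y$. Kruse and Seifert \cite{KS} proved two theorems on such estimates for bi-continuous semigroups, whose orbits need only be continuous for a topology weaker than the norm topology. One is a sufficient criterion for \eqref{eq:OBS} \cite[Theorem 3.4]{KS}. The other is a duality between observability and cost-uniform approximate null-controllability \cite[Theorem 5.18]{KS}. In this note we reprove both under their original hypotheses.

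The criterion goes back to Lebeau and Robbiano \cite{LR}. In \cite{KS} it is deduced from \cite[Theorem A.1]{BGST}, which in turn relies on \cite{GST}. The proofs known to us average an approximate estimate over each of infinitely many time intervals and then combine the results. This is done either by iteration \cite{TT,NTTV,GST,GMS} or by the telescoping series of Miller \cite{Miller}, for which Gabel and Seelmann \cite{GS} give a streamlined version in Banach spaces. These last two works, which also cover situations not treated here, are the closest to ours.

We keep the usual splitting into low and high frequencies, as well as Miller's weight $\exp(-c/t^\beta)$, but let the frequency threshold vary continuously with time. A weighted norm $\varphi$ of the orbit then satisfies
\[
\varphi(t)\leq d_0\norm{CS_tx}_Y+\tfrac12\varphi(t/2)\qquad(0<t\leq T).
\]
On integration over $(0,T)$ the last term cancels the integral of $\varphi$ over $(0,T/2)$, and what remains gives \eqref{eq:OBS}. This cancellation is a continuous counterpart of telescoping. It needs no sequence of times or frequencies, no local averaging and no passage to a limit.

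The duality is classical for strongly continuous semigroups \cite{Douglas,Carja,Vieru}. Its proof in \cite{KS} uses an equicontinuity theorem for the mixed topology \cite{KSch}, a locally convex version of a result of C\^arj\u{a} \cite{Carja}, and Wells' representation of functionals by vector measures \cite{Wells}. We retain the classical separation argument, but apply it in the given weak topology and compute the relevant dual norm directly. Neither the equicontinuity theorem nor the representation theorem is then needed. Moreover, the characterisation by the semivariation, stated in \cite{KS} for control spaces carrying their norm topology, follows for every Saks space of control values.

Section \ref{sec:bi} contains the definitions and a lemma on seminorms. We prove the criterion in Section \ref{sec:obs} and the duality in Section \ref{sec:dual}. Only textbook facts are used without proof.

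\section{Saks Spaces and Bi-Continuous Semigroups}\label{sec:bi}

Our terminology is that of \cite{KS}; see also \cite{Cooper,Kuehnemund}. Scalars are real or complex, and \emph{bounded} always means bounded in norm.

\begin{definition}
A \emph{Saks space} $(X,\norm{\cdot}_X,\tau_X)$ is a Banach space with a coarser Hausdorff locally convex topology $\tau_X$ such that
\[
\norm{x}_X=\sup\{\abs{\dupa{x'}{x}}\mid x'\in(X,\tau_X)',\ \norm{x'}_{X'}\leq1\}\qquad(x\in X).
\]
Its \emph{mixed topology} $\gamma_X$ is the finest linear topology between $\tau_X$ and the norm topology that agrees with $\tau_X$ on bounded sets. The Saks space is \emph{sequentially complete} if $(X,\gamma_X)$ is, and \emph{C-sequential} if every convex sequentially open subset of $(X,\gamma_X)$ is open.
\end{definition}

The norm of a Saks space is thus $\tau_X$-lower semi-continuous. In the sequentially complete case every bounded $\tau_X$-Cauchy sequence is $\gamma_X$-Cauchy and hence $\tau_X$-convergent. We write $X^\circ$ for the space of those $x^\circ\in X'$ which tend to zero along every bounded $\tau_X$-null sequence, with the norm of $X'$. It contains $(X,\tau_X)'$ and $(X,\gamma_X)'$.

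\begin{definition}
A semigroup $(S_t)_{t\geq0}$ in $\calL(X)$ on a sequentially complete Saks space is \emph{locally $\tau_X$-bi-continuous} if
\begin{enumerate}
\item $\norm{S_t}\leq M\e^{\omega t}$ for some $M\geq1$, $\omega\in\mathbb{R}$ and all $t\geq0$,
\item every orbit $t\mapsto S_tx$ is $\tau_X$-continuous,
\item for every bounded $\tau_X$-null sequence $(x_n)$ we have $S_tx_n\to0$ in $\tau_X$, uniformly for $t$ in compact intervals.
\end{enumerate}
\end{definition}

The next lemma is standard (cf.\ \cite{Wiweger,Cooper}). It is used only in Section \ref{sec:dual}.

\begin{lemma}\label{lem:seminorm}
Let $q$ be a norm-continuous seminorm on a Saks space $X$.
\begin{enumerate}
\item $q$ is $\gamma_X$-continuous if and only if it is $\tau_X$-continuous on bounded sets.
\item If $X$ is C-sequential and $q(x_n)\to0$ for every bounded $\tau_X$-null sequence $(x_n)$, then $q$ is $\gamma_X$-continuous.
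\end{enumerate}
\end{lemma}

\begin{proof}
(a) Necessity is clear. Conversely, adjoining $q$ to $\gamma_X$ gives a linear topology between $\tau_X$ and the norm topology that still agrees with $\tau_X$ on bounded sets. By maximality it equals $\gamma_X$.

(b) Every $\gamma_X$-null sequence $(x_n)$ is bounded. Otherwise, after passing to a subsequence, there are $x_n'\in(X,\tau_X)'$ of norm at most $1$ with $\abs{\dupa{x_n'}{x_n}}>n$. On bounded sets the seminorm $p\coloneqq\sup_n\abs{x_n'}/n$ is a uniform limit of $\tau_X$-continuous functions. So $p$ is $\gamma_X$-continuous by (a), which contradicts $p(x_n)>1$. It follows that $q$ is sequentially $\gamma_X$-continuous. Hence the convex set $\{q<1\}$ is sequentially open and therefore open.
\end{proof}

\section{Final State Observability by a Single Integration}\label{sec:obs}

We first prove the Banach space result \cite[Theorem A.1]{BGST} on which the criterion in \cite{KS} rests.

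\begin{theorem}\label{thm:abstract}
Let $X,Y$ be Banach spaces, $C\in\calL(X;Y)$, and $(S_t)_{t\geq0}$ a semigroup in $\calL(X)$ with $\norm{S_t}\leq M\e^{\omega t}$ for all $t\geq0$, where $M\geq1$ and $\omega\in\mathbb{R}$. Suppose that $t\mapsto\norm{CS_tx}_Y$ is measurable for each $x\in X$. Let $T,d_0,d_1,d_3,\gamma_3>0$, $d_2\geq1$, $0<\gamma_1<\gamma_2$ and $\lambda^*\geq0$, and let $(P_\lambda)_{\lambda>\lambda^*}$ in $\calL(X)$ satisfy
\begin{align}
\norm{P_\lambda x}_X&\leq d_0\e^{d_1\lambda^{\gamma_1}}\norm{CP_\lambda x}_Y,\label{eq:UP}\tag{UP}\\
\norm{(I-P_\lambda)S_tx}_X&\leq d_2\e^{-d_3\lambda^{\gamma_2}t^{\gamma_3}}\norm{x}_X\label{eq:DISS}\tag{DISS}
\end{align}
for all $x\in X$, $\lambda>\lambda^*$ and $t\in(0,T/2]$. Then \eqref{eq:OBS} holds for every $r\in[1,\infty]$ with
\begin{equation}\label{eq:constant}
\Cobs=\frac{C_1}{T^{1/r}}\exp\Bigl(\frac{C_2}{T^\beta}+C_3T\Bigr),\qquad
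\beta\coloneqq\frac{\gamma_1\gamma_3}{\gamma_2-\gamma_1},
\end{equation}
where $1/\infty\coloneqq0$ and $C_1,C_2,C_3\geq0$ depend neither on $T$ nor on $r$.
\end{theorem}

\begin{proof}
Put $M_T\coloneqq M\e^{\max\{\omega,0\}T}$ and $K\coloneqq d_2M_T(1+d_0\norm{C})\geq1$. Fix $x\in X$ and let
\[
F(t)\coloneqq\inf_{0\leq s\leq t}\norm{S_sx}_X,\qquad G(t)\coloneqq\norm{CS_tx}_Y\qquad(t\in[0,T]).
\]
Then $F$ is non-increasing and $F(t)\leq\norm{S_tx}_X\leq M_TF(t)$.

Let $t\in(0,T]$, $\lambda>\lambda^*$ and $z\coloneqq(I-P_\lambda)S_tx$. By \eqref{eq:UP},
\[
F(t)\leq\norm{P_\lambda S_tx}_X+\norm{z}_X
\leq d_0\e^{d_1\lambda^{\gamma_1}}\bigl(G(t)+\norm{C}\norm{z}_X\bigr)+\norm{z}_X.
\]
Estimating $z=(I-P_\lambda)S_{t/2}(S_{t/2}x)$ by \eqref{eq:DISS}, we get
\begin{equation}\label{eq:split}
\e^{-d_1\lambda^{\gamma_1}}F(t)\leq d_0G(t)+K\e^{-d_3\lambda^{\gamma_2}(t/2)^{\gamma_3}}F(t/2).
\end{equation}

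Now choose $\lambda>\lambda^*$, depending on $t$, by
\[
d_1\lambda^{\gamma_1}=\mu(t)\coloneqq at^{-\beta}+d_1(\lambda^*)^{\gamma_1}+\ln(2K),\qquad
a\coloneqq d_1\Bigl(\frac{2^{\gamma_3}(2^\beta+1)d_1}{d_3}\Bigr)^{\frac{\gamma_1}{\gamma_2-\gamma_1}}.
\]
The inequality $d_1\lambda^{\gamma_1}\geq at^{-\beta}$ is the same as $d_3\lambda^{\gamma_2-\gamma_1}(t/2)^{\gamma_3}\geq(2^\beta+1)d_1$. Since $2^\beta\mu(t)\geq\mu(t/2)$ and $\mu(t)\geq\ln(2K)$, it follows that
\[
d_3\lambda^{\gamma_2}(t/2)^{\gamma_3}\geq(2^\beta+1)\mu(t)\geq\mu(t/2)+\ln(2K).
\]
Thus \eqref{eq:split} shows that the bounded measurable function $\varphi\coloneqq\e^{-\mu}F$ satisfies
\[
\varphi(t)\leq d_0G(t)+\tfrac12\varphi(t/2)\qquad(t\in(0,T]).
\]
Integrate over $(0,T)$. The last term contributes $\int_0^{T/2}\varphi(t)\dd t$, so
\[
\int_{T/2}^T\varphi(t)\dd t\leq d_0\int_0^TG(t)\dd t\leq d_0T^{1-1/r}\norm{G}_{L_r(0,T)}.
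\]
On $[T/2,T]$ we have $\varphi\geq\e^{-\mu(T/2)}F(T)\geq\e^{-\mu(T/2)}\norm{S_Tx}_X/M_T$. This proves \eqref{eq:OBS} with $\Cobs=2d_0M_T\e^{\mu(T/2)}T^{-1/r}$, which is \eqref{eq:constant} with
\[
C_1=4d_0d_2M^2(1+d_0\norm{C})\e^{d_1(\lambda^*)^{\gamma_1}},\quad C_2=2^\beta a,\quad C_3=2\max\{\omega,0\}.\qedhere
\]
\end{proof}

We arrive at \cite[Theorem 3.4]{KS}, with a constant of the form given in \cite[Remark 3.2]{KS}. The measurability argument is that of \cite[Lemma 3.3]{KS}.

\begin{theorem}\label{thm:bi}
Let $(S_t)_{t\geq0}$ be a locally $\tau_X$-bi-continuous semigroup on a sequentially complete Saks space $X$, let $Y$ be a Saks space, and let $C\in\calL(X;Y)$ be sequentially $\tau_X$-$\tau_Y$-continuous on bounded sets. If \eqref{eq:UP} and \eqref{eq:DISS} hold with parameters as in Theorem \ref{thm:abstract}, then \eqref{eq:OBS} holds for every $r\in[1,\infty]$ with the constant \eqref{eq:constant}.
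\end{theorem}

\begin{proof}
Orbits are locally bounded and $\tau_X$-continuous, so $t\mapsto CS_tx$ is $\tau_Y$-continuous. Hence $t\mapsto\norm{CS_tx}_Y$ is lower semi-continuous, and Theorem \ref{thm:abstract} applies.
\end{proof}

\begin{remark}
The same proof covers observation on a measurable set $E\subseteq[0,T]$ of Lebesgue measure $m\coloneqq\abs{E}>0$, as in \cite[Remark 3.5]{KS}, and keeps the constant explicit. For $s\in[0,m]$ let $\theta(s)$ be the least $t\geq0$ with $\abs{E\cap[0,t]}=s$. Then $\theta(s)\leq t$ if and only if $s\leq\abs{E\cap[0,t]}$, so $\theta$ pushes Lebesgue measure on $[0,m]$ forward to Lebesgue measure on $E$. Moreover, $\theta(s)-s/2\geq\theta(s/2)$. Applying \eqref{eq:DISS} at time $s/2$ to the vector $S_{\theta(s)-s/2}x$ therefore gives \eqref{eq:split} for $F\circ\theta$ and $G\circ\theta$ on $(0,m]$. Since $F(\theta(m))\geq F(T)$, the rest of the proof yields
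\[
\norm{S_Tx}_X\leq\frac{C_1}{m^{1/r}}\exp\Bigl(\frac{C_2}{m^\beta}+C_3T\Bigr)\norm{CS_{(\cdot)}x}_{L_r(E)}\qquad(x\in X).
\]
The idea of measuring time by the accumulated measure of $E$ appears, in combination with telescoping, in \cite[Section 2.1]{WZ} and \cite[Section 5.1]{LW}.
\end{remark}

\section{Duality with Cost-Uniform Approximate Null-Controllability}\label{sec:dual}

Throughout this section we assume the hypotheses of \cite[Theorem 5.18]{KS}:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $X$ is a sequentially complete C-sequential Saks space, $(S_t)_{t\geq0}$ is a locally $\tau_X$-bi-continuous semigroup on $X$, and $T>0$.
\item $U$ is a Saks space, and $B\in\calL(U;X)$ is $\tau_U$-$\tau_X$-continuous on bounded sets.
\end{enumerate}
The controls form the space $\calU\coloneqq C_{\tau,b}([0,T];U)$ of bounded $\tau_U$-continuous functions, with the supremum norm $\norm{\cdot}_\infty$. If $-A$ denotes the generator of the semigroup, the mild solution of
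\begin{equation}\label{eq:ConSys}\tag{ConSys}
\dot x(t)=-Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
has the final state
\[
x(T)=S_Tx_0+\calB^Tu,\qquad \calB^Tu\coloneqq\int_0^TS_{T-t}Bu(t)\dd t.
\]

Let us check that the integral exists. The integrand $f$ is bounded. It is $\tau_X$-continuous because, for $t_n\to t$, both terms in
\[
f(t_n)-f(t)=S_{T-t_n}B\bigl(u(t_n)-u(t)\bigr)+(S_{T-t_n}-S_{T-t})Bu(t)
\]
tend to zero by bi-continuity. By uniform continuity, the equidistant Riemann sums of $f$ form a $\tau_X$-Cauchy sequence, bounded by $T\sup_{t\leq T}\norm{S_tB}\norm{u}_\infty$. Its limit $\calB^Tu$ obeys the same bound, so $\calB^T\in\calL(\calU;X)$. Applying $x^\circ\in X^\circ$ to the Riemann sums gives
\begin{equation}\label{eq:pettis}
\dupa{x^\circ}{\calB^Tu}=\int_0^T\dupa{x^\circ}{S_tBu(T-t)}\dd t.
\end{equation}
In particular, $\calB^Tu$ is the Pettis integral used in \cite{KS}.

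\begin{definition}
The system \eqref{eq:ConSys} is \emph{cost-uniform approximately $\tau_X$-null-controllable in time $T$ via $\calU$, with cost $c\geq0$}, if for all $x_0\in X$, $\varepsilon>0$ and $\tau_X$-continuous seminorms $p$ there is $u\in\calU$ with $\norm{u}_\infty\leq c\norm{x_0}_X$ and $p(x(T))\leq\varepsilon$.
\end{definition}

We write $S_t^\circ$, $B^\circ$ and ${\calB^T}^\circ$ for the restrictions of the dual operators to $X^\circ$. By bi-continuity, $S_t^\circ$ maps $X^\circ$ into itself. The observation $t\mapsto B^\circ S_t^\circ x^\circ\in U'$ of the dual system is bounded and weak$^*$ continuous on $[0,T]$. It defines the vector measure
\[
\nu_{x^\circ}(N)v\coloneqq\int_N\dupa{B^\circ S_t^\circ x^\circ}{v}\dd t\qquad(N\subseteq[0,T]\text{ Borel},\ v\in U),
\]
denoted by $B^\circ S^\circ_{(\cdot)}x^\circ\odot\lambda$ in \cite{KS}. Its \emph{semivariation} $\norm{\nu_{x^\circ}}_{var}$ is the supremum of $\abs{\sum_j\nu_{x^\circ}(N_j)v_j}$ over all finite Borel partitions $(N_j)$ of $[0,T]$ and all $v_j\in U$ with $\norm{v_j}_U\leq1$.

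The first identity below is the analogue for continuous controls of \cite[Theorem 2.1]{Vieru}.

\begin{lemma}\label{lem:norm}
For every $x^\circ\in X^\circ$ we have
\[
\norm{{\calB^T}^\circ x^\circ}_{\calU'}=\int_0^T\norm{B^\circ S_t^\circ x^\circ}_{U'}\dd t=\norm{\nu_{x^\circ}}_{var}.
\]
\end{lemma}

\begin{proof}
Put $g(t)\coloneqq B^\circ S_t^\circ x^\circ$. The function $t\mapsto\norm{g(t)}_{U'}=\sup_{\norm{v}_U\leq1}\Re\dupa{g(t)}{v}$ is bounded and lower semi-continuous. Its integral dominates the two outer terms, by \eqref{eq:pettis} and by the definition of $\nu_{x^\circ}$.

Conversely, let $h$ be continuous with $h(t)<\norm{g(t)}_{U'}$ for all $t\in[0,T]$. By compactness there are $v_1,\dots,v_n$ in the unit ball of $U$ such that the relatively open sets $O_j\coloneqq\{t\mid\Re\dupa{g(t)}{v_j}>h(t)\}$ cover $[0,T]$. If $(\psi_j)$ is a partition of unity with $\psi_j=0$ outside $O_j$, then $w\coloneqq\sum_j\psi_jv_j$ satisfies
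\[
\norm{w(t)}_U\leq1,\qquad\Re\dupa{g(t)}{w(t)}\geq h(t)\qquad(t\in[0,T]).
\]
Taking continuous $\psi_j$ and $u=w(T-\cdot)$ in \eqref{eq:pettis} gives $\norm{{\calB^T}^\circ x^\circ}_{\calU'}\geq\int_0^Th(t)\dd t$. Taking for $\psi_j$ the indicator function of $O_j\setminus\bigcup_{i<j}O_i$ gives $\norm{\nu_{x^\circ}}_{var}\geq\int_0^Th(t)\dd t$. Finally, by lower semi-continuity the admissible functions $h_k(t)\coloneqq\inf_s(\norm{g(s)}_{U'}+k\abs{t-s})-1/k$ increase to $\norm{g(t)}_{U'}$. Monotone convergence completes the proof.
\end{proof}

\begin{theorem}\label{thm:dual}
Assume \textup{(H1)} and \textup{(H2)}, and let $c\geq0$. The following are equivalent.
\begin{enumerate}
\item \eqref{eq:ConSys} is cost-uniform approximately $\tau_X$-null-controllable in time $T$ via $\calU$, with cost $c$.
\item $\norm{S_T^\circ x^\circ}_{X^\circ}\leq c\norm{{\calB^T}^\circ x^\circ}_{\calU'}$ for all $x^\circ\in X^\circ$.
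\item $\norm{S_T^\circ x^\circ}_{X^\circ}\leq c\norm{\nu_{x^\circ}}_{var}$ for all $x^\circ\in X^\circ$.
\item $\norm{S_T^\circ x^\circ}_{X^\circ}\leq c\int_0^T\norm{B^\circ S_t^\circ x^\circ}_{U'}\dd t$ for all $x^\circ\in X^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:norm}, the assertions (b), (c) and (d) coincide. For $x_0\in X$ consider the bounded absolutely convex set $R(x_0)\coloneqq\{\calB^Tu\mid\norm{u}_\infty\leq c\norm{x_0}_X\}$. Assertion (a) says that $S_Tx_0$ lies in the $\tau_X$-closure of $R(x_0)$ for every $x_0$. Assertion (b) says that
\begin{equation}\label{eq:support}
\abs{\dupa{x^\circ}{S_Tx_0}}\leq c\norm{x_0}_X\norm{{\calB^T}^\circ x^\circ}_{\calU'}=\sup_{y\in R(x_0)}\abs{\dupa{x^\circ}{y}}
\end{equation}
for all $x_0\in X$ and $x^\circ\in X^\circ$.

By Lemma \ref{lem:seminorm}(b), applied to $\abs{x^\circ}$, every $x^\circ\in X^\circ$ is $\gamma_X$-continuous. It is therefore $\tau_X$-continuous on the bounded set $R(x_0)\cup\{S_Tx_0\}$, so (a) implies \eqref{eq:support}. If (a) fails for some $x_0$, the Hahn--Banach theorem in $(X,\tau_X)$ gives a functional in $(X,\tau_X)'\subseteq X^\circ$ that violates \eqref{eq:support}.
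\end{proof}

The equivalence of (a), (b) and (c) is \cite[Theorem 5.18]{KS}, where (c) is stated only for $\tau_U$ equal to the norm topology. Assertion (d) is \eqref{eq:OBS} with $r=1$ for the dual system. The following remark reconciles our wording with that of \cite{KS}.

\begin{remark}
Let $\gamma_\infty$ be the topology on $\calU$ of uniform convergence with respect to $\gamma_U$. In \cite{KS}, the functional ${\calB^T}^\circ x^\circ$ is regarded as an element of $(\calU,\gamma_\infty)'$, which by definition carries the norm of $\calU'$. Likewise, $\nu_{x^\circ}$ is regarded as a $(U,\gamma_U)'$-valued measure of finite semivariation with respect to some $\gamma_U$-continuous seminorm. We did not need these two memberships, but both follow from Lemma \ref{lem:seminorm}.

Indeed, let $q(x)\coloneqq\sup_{t\in[0,T]}\abs{\dupa{x^\circ}{S_tx}}$. If $(x_n)$ is bounded and $\tau_X$-null, then so is $(S_{t_n}x_n)$ for any choice of $t_n\in[0,T]$. Hence $q(x_n)\to0$, and $q$ is $\gamma_X$-continuous by part (b) of the lemma. By part (a) and (H2), the seminorm $p\coloneqq q\circ B$ is $\gamma_U$-continuous. The memberships now follow from
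\[
\abs{\dupa{{\calB^T}^\circ x^\circ}{u}}\leq T\sup_{t\in[0,T]}p(u(t)),\qquad\abs{\nu_{x^\circ}(N)v}\leq\abs{N}\,p(v).
\]
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGST} C.~Bombach, D.~Gallaun, C.~Seifert, and M.~Tautenhahn. Observability and null-controllability for parabolic equations in $L_p$-spaces. \emph{Math. Control Relat. Fields}, doi:10.3934/mcrf.2022046. arXiv:2005.14503.

\bibitem{Carja} O.~C\^arj\u{a}. On constraint controllability of linear systems in Banach spaces. \emph{J. Optim. Theory Appl.}, 56:215--225, 1988.

\bibitem{Cooper} J.~B. Cooper. \emph{Saks Spaces and Applications to Functional Analysis}. North-Holland, Amsterdam, 1978.

\bibitem{Douglas} R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.

\bibitem{GS} F.~Gabel and A.~Seelmann. A unified observability result for non-autonomous observation problems. arXiv:2307.10716.

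\bibitem{GMS} D.~Gallaun, J.~Meichsner, and C.~Seifert. Final state observability in Banach spaces with applications to subordination and semigroups induced by L\'evy processes. \emph{Evol. Equ. Control Theory}, 12:1102--1121, 2023.

\bibitem{GST} D.~Gallaun, C.~Seifert, and M.~Tautenhahn. Sufficient criteria and sharp geometric conditions for observability in Banach spaces. \emph{SIAM J. Control Optim.}, 58:2639--2657, 2020.

\bibitem{KSch} K.~Kruse and F.~L. Schwenninger. On equicontinuity and tightness of bi-continuous semigroups. arXiv:2110.01244.

\bibitem{KS} K.~Kruse and C.~Seifert. Final state observability estimates and cost-uniform approximate null-controllability for bi-continuous semigroups. \emph{Semigroup Forum}, 106:421--443, 2023. Statement numbers refer to arXiv:2206.00562.

\bibitem{Kuehnemund} F.~K\"uhnemund. A Hille--Yosida theorem for bi-continuous semigroups. \emph{Semigroup Forum}, 67:205--225, 2003.

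\bibitem{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem{LW} Y.~Liu and W.~Wu. Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications. arXiv:2612.46579.

\bibitem{Miller} L.~Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 14:1465--1485, 2010.

\bibitem{NTTV} I.~Naki\'c, M.~T\"aufer, M.~Tautenhahn, and I.~Veseli\'c. Sharp estimates and homogenization of the control cost of the heat equation on large domains. \emph{ESAIM Control Optim. Calc. Var.}, 26, Paper No.~54, 2020.

\bibitem{TT} G.~Tenenbaum and M.~Tucsnak. On the null-controllability of diffusion equations. \emph{ESAIM Control Optim. Calc. Var.}, 17:1088--1100, 2011.

\bibitem{Vieru} A.~Vieru. On null controllability of linear systems in Banach spaces. \emph{Systems Control Lett.}, 54:331--337, 2005.

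\bibitem{WZ} M.~Wang and C.~Zhang. Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811.

\bibitem{Wells} J.~Wells. Bounded continuous vector-valued functions on a locally compact space. \emph{Michigan Math. J.}, 12:119--126, 1965.

\bibitem{Wiweger} A.~Wiweger. Linear spaces with mixed topology. \emph{Studia Math.}, 20:47--68, 1961.

\end{thebibliography}

\end{document}
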